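# A Short Proof that Branch-and-Bound Finds an ε-approximate Solution of Convex Programs with a Multiplicative Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider minimizing a convex function over a compact convex set, subject to an upper bound on the product of two positive convex functions. Yamamoto's branch-and-bound method solves finitely many convex programs. For a feasible problem it returns a point that exceeds the bound by a factor of at most $1+\epsilon$ and whose objective value is at most the optimum. We give a short, self-contained proof of this result and of its depth bounds. It covers all four of his relaxations, the first of which requires affine factors.

## 1 Introduction

Let $X\subseteq R^n$ be nonempty, compact and convex. Let $f_0,f_1,f_2:R^n\to R$ be convex, and hence continuous, with $f_1,f_2>0$ on $X$. The problem is

$$(P)\qquad \text{minimize } f_0(x)\quad\text{subject to } x\in X,\ \ f_1(x)f_2(x)\le 1 .$$

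Yamamoto [8] approximates $(P)$ by convex programs attached to arcs of the hyperbola $u_1u_2=1$. His argument compares five families of sets, solving an auxiliary maximization problem to bound the error. It then locates an optimum solution of $(P)$ on the hyperbola, forms finite coverings of two kinds, and applies a corollary on optimization over the covering set.

The proof below works directly on the branching tree. It follows one real number from the root to a leaf, in the same way for all four relaxations, and this also justifies the pruning step. It needs no optimum solution of $(P)$, no covering sets or corollary about them, and no auxiliary maximization. The geometry reduces to one identity and the inequality $4pq\le(p+q)^2$.

The method, the relaxations and the error bounds are Yamamoto's, and the tools are classical. The two calculations in Lemma 3.1 are those of the elementary proof of Kantorovich's inequality; see [5] and [6, Exercise 5.8]. Replacing the product by weighted sums is the approach of Kuno and Konno [2]. Moving a feasible point along a segment until the nonconvex constraint is tight is standard in reverse convex programming [7], and following a point down the tree is standard in branch-and-bound.

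Geometric grids of boxes [4], used for multiplicative objectives in [1, 3], also give a very short proof that finitely many convex programs suffice. That argument uses a number of programs of order $1/\epsilon$, and no improvement on it is claimed for this weaker statement. The contribution here is a more economical proof of the full result, including the adaptive method and the order $1/\sqrt\epsilon$ for three of its four relaxations.

## 2 ε-approximate Solution

Fix $\epsilon>0$. A point $w\in X$ is *ε-feasible* if $f_1(w)f_2(w)\le1+\epsilon$. It is an *ε-approximate solution* if, in addition,

$$f_0(w)\le f_0(y)\quad\text{for every feasible solution } y \text{ of } (P).$$

Thus no error is allowed in the objective value.

Only Sections 3 and 4 of [8] were available for this note. This definition and the assumptions above are reconstructed from their use there. Theorem 4.1 states the conclusion of those sections, which they do not give as a numbered theorem.

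## 3 Approximation of an Arc of the Hyperbola

For $0<a\le b$, consider the arc $\{(t,1/t)\mid a\le t\le b\}$. Its chord, its coordinate bounds and its end tangents give the following conditions on $u\in R^2$:

$$\begin{aligned}
&(C)\qquad u_1+ab\,u_2\le a+b,\\
&(B)\qquad u_1\le b,\quad u_2\le 1/a,\\
&(T)\qquad u_1+a^2u_2\ge 2a,\quad u_1+b^2u_2\ge 2b .
\end{aligned}$$

The four relaxations of [8] are

$$\begin{aligned}
U_1(a,b)&=\{u\mid (C),(T)\}, & U_2(a,b)&=\{u\mid (C),(B)\},\\
U_3(a,b)&=\{u\mid (B)\}, & U_4(a,b)&=\{u\mid (C)\}.
\end{aligned}$$

Put

$$\rho_3=1+\epsilon,\qquad \rho_1=\rho_2=\rho_4=\left(\sqrt{1+\epsilon}+\sqrt\epsilon\right)^2 .$$

**Lemma 3.1** *Let $0<a\le b$ and $k\in\{1,2,3,4\}$.*

*(a) If $a\le t\le b$, then $(t,1/t)\in U_k(a,b)$.*

*(b) If $b/a\le\rho_k$, then $u_1u_2\le1+\epsilon$ for every $u\in U_k(a,b)$ with $u_1,u_2>0$.*

Proof: (a) Condition $(B)$ is clear. Conditions $(C)$ and $(T)$ follow by taking $(p,q)=(a,b)$, $(a,a)$ and $(b,b)$ in

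$$t+\frac{pq}{t}-(p+q)=\frac{(t-p)(t-q)}{t}.$$

(b) Let $r=b/a$. For $k=3$, condition $(B)$ gives $u_1u_2\le r\le1+\epsilon$. Otherwise $(C)$ gives

$$u_1u_2\le\frac{(u_1+ab\,u_2)^2}{4ab}\le\frac{(a+b)^2}{4ab}=\frac14\left(\sqrt r+\frac1{\sqrt r}\right)^2 .$$

The last expression increases for $r\ge1$. It equals $1+\epsilon$ at $r=\rho_k$, because $1/\sqrt{\rho_k}=\sqrt{1+\epsilon}-\sqrt\epsilon$. □

The condition $b/a\le\rho_k$ is equivalent to $(b-a)/a\le\epsilon$ for $k=3$, and to $(b-a)^2/(4ab)\le\epsilon$ otherwise. These are exactly the two thresholds of [8].

The subproblem for the interval $[a,b]$ is

$$(P_k(a,b))\qquad \text{minimize } f_0(x)\quad\text{subject to } x\in X,\ \ (f_1(x),f_2(x))\in U_k(a,b).$$

Its feasible set is compact. It is a convex program for $k=2,3,4$, since $(B)$ and $(C)$ are upper bounds on nonnegative combinations of $f_1$ and $f_2$. For $k=1$ it is a convex program when $f_1$ and $f_2$ are affine.

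## 4 Branch-and-Bound Method

We restate the method of [8]. All calls share the incumbent $w$ and its value $\omega$.

**Procedure $S(a,b)$**

- **S1:** Compute the optimum value $z$ and a minimizer $x$ of $(P_k(a,b))$, with $z=+\infty$ if it is infeasible.
- **S2:** Return if $z\ge\omega$.
- **S3:** If $x$ is ε-feasible, set $(w,\omega):=(x,z)$ and return.
- **S4:** Call $S(a,\sqrt{ab})$ and $S(\sqrt{ab},b)$.

**Branch-and-Bound Method**

1. Compute a minimizer $\bar x$ of $f_0$ on $X$. If it is ε-feasible, output it and stop.
2. Set $\xi_{min}:=\min_X f_1$, $\xi_{max}:=1/\min_X f_2$ and $\omega:=+\infty$. If $\xi_{min}\le\xi_{max}$, call $S(\xi_{min},\xi_{max})$.
3. Output $w$ if $\omega<+\infty$. Otherwise report that $(P)$ is infeasible.

The first call has depth $0$. Let $L=\ln(\xi_{max}/\xi_{min})$, and let $D$ be the least nonnegative integer with $2^D\ln\rho_k\ge L$.

**Theorem 4.1** *Under the assumptions of Section 1, let $k\in\{2,3,4\}$, or let $k=1$ and $f_1,f_2$ be affine.*

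*(a) No call has depth greater than $D$. Hence the method stops after solving at most $2^{D+1}-1$ convex programs $(P_k(a,b))$.*

*(b) If $(P)$ is feasible, the method outputs an ε-approximate solution. If $(P)$ is infeasible, the method either reports this or outputs an ε-feasible point.*

Proof: (a) Step S4 halves $\ln(b/a)$, so a call of depth $D$ has $b/a\le\rho_k$. By Lemma 3.1 (b), all feasible points of its subproblem are ε-feasible. The call therefore returns at S2 or S3.

(b) Every output point is ε-feasible by construction, and an output in Step 1 minimizes $f_0$ on all of $X$. So suppose that $f_1(\bar x)f_2(\bar x)>1+\epsilon$, and let $y$ be feasible for $(P)$. It suffices to show that $\omega\le f_0(y)$ at the end.

By continuity, the segment from $\bar x$ to $y$ contains a point $v\in X$ with $f_1(v)f_2(v)=1$. By convexity, $f_0(v)\le\max\{f_0(\bar x),f_0(y)\}=f_0(y)$. The number

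$$t=f_1(v)=1/f_2(v)$$

lies in $[\xi_{min},\xi_{max}]$. Take a deepest call $S(a,b)$ with $t\in[a,b]$. It does not reach S4, since one of the two subintervals would contain $t$. So it returns at S2 or S3, and in both cases $\omega\le z$ on return. By Lemma 3.1 (a), $v$ is feasible for its subproblem. Therefore

$$\omega\le z\le f_0(v)\le f_0(y),$$

and $\omega$ never increases afterwards. □

If $D\ge1$, then

$$D=\left\lceil\frac{\ln\ln(\xi_{max}/\xi_{min})-\ln\ln\rho_k}{\ln 2}\right\rceil,\qquad 2^{D+1}-1<\frac{4L}{\ln\rho_k}.$$

Since $\rho_k\ge1+\epsilon$, this gives the depth bound stated in [8] for every $k$. For $0<\epsilon\le1$, the number of convex programs is $O(1+L/\epsilon)$ when $k=3$ and $O(1+L/\sqrt\epsilon)$ when $k=1,2,4$.

The proof uses only one property of the positive numbers $\xi_{min}$ and $\xi_{max}$: they enclose $t=f_1(v)$ whenever $v\in X$ and $f_1(v)f_2(v)=1$. It therefore also covers the repeated tightening proposed in [8] for affine factors. A round of tightening intersects the current interval with $[\alpha_1,\beta_1]$ and $[1/\beta_2,1/\alpha_2]$. Here $\alpha_i$ and $\beta_i$ are the minimum and maximum of $f_i$ on $X$, possibly under the extra constraint $\xi_{min}\le f_1\le\xi_{max}$ or $1/\xi_{max}\le f_2\le1/\xi_{min}$. Every such $v$ satisfies these constraints, so $\alpha_1\le t\le\beta_1$ and $\alpha_2\le1/t\le\beta_2$. Thus $t$ stays in the interval.

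Finally, compactness of $X$ was used only to attain minima. Theorem 4.1 holds for any nonempty convex $X$ on which each feasible minimization problem posed by the method has a minimizer.
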